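# The shortest lag window for block-Hankel cumulant decompositions and blind identification of long real channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fourth-order output cumulants of a finite impulse response system with $R$ independent i.i.d. inputs, $M$ outputs and order $L$ have a tensor decomposition with block-Hankel factors. Existing uniqueness conditions use time lags up to $L$. We determine how far the largest lag $K$ can be reduced for generic real systems with known $R$ and $L$ and nonzero input kurtoses. Put $\kappa=(6R(L+1))^{1/3}$. If $M(K+1)\le\kappa-1$, almost every system shares its cumulants with a continuum of other systems. If $MK\ge\kappa+18$ and $L$ exceeds a constant that depends only on $R$, almost every system is globally identifiable. For such $L$ the smallest sufficient lag is therefore $\kappa/M$ up to an absolute additive constant, also in the underdetermined case. The results concern exact cumulants and do not include an efficient algorithm.**

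***Index Terms*—tensors, blind system identification, block-Hankel structure, higher-order statistics, generic uniqueness, lag window.**

## I. Introduction

Blind system identification (BSI) of a convolutive mixture can be posed as a structured decomposition of a cumulant tensor [1], [2]. Van Eeghem, Sørensen and De Lathauwer [1] used the block-Hankel structure of two factor matrices to obtain a uniqueness condition and two subspace algorithms. For a finite impulse response (FIR) system of order $L$ with $M$ outputs, their tensor contains all lags up to $L$. It has on the order of $M^4L^3$ distinct entries, whereas $R$ inputs give only $RM(L+1)$ unknowns. For long channels, it is natural to ask how many lags are really needed.

The cumulant-based uniqueness results that we know of rely on lags as long as the channel. This holds for the closed-form solution of [3], the multichannel results of [4], [5], and the frequency-domain approach of [6]. Incomplete cumulant tensors were proposed in [7] to save computation. The statistical and computational benefits of keeping only short lags are analyzed in [8]. The closest result on minimal data is [9], where a generic signal of length $N$ is recovered, up to symmetries, from $N+1$ generic linear measurements of a higher-order spectrum. Such measurements mix all lags, so that result does not say whether short lags suffice.

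We show that the answer follows a cube-root law. A parameter count gives a lower bound of about $(6RL)^{1/3}/M$ on the largest lag. Our main contribution is that generic real systems attain this bound up to an additive constant, with global uniqueness, once $L$ is large in terms of $R$. No relation between $R$ and $M$ is required, whereas the rank conditions of [1] force $R<4M^2$. For $M\ge 2R$ we also give an explicit condition, with no unspecified constant, for the number of solutions to be finite.

General criteria for secant varieties [10], [11] treat sums of independently chosen terms. Here the rank-1 terms are overlapping windows of the same filters, and the question is already nontrivial for one input. We nevertheless build on two ideas from that literature. Lemma IV.1 is a version for overlapping windows of the stationarity arguments in [12], [10]. Section V compares the tangent spaces and second derivatives of two solutions, in the spirit of [13], [14]. We also use the classical correspondence between multichannel and cyclostationary scalar signals [15].

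Section II states the main theorem and Section III proves the lower bound. Section IV establishes local identifiability, and Section V passes to global uniqueness.

### A. Notation

The outer and Khatri–Rao products are written $\circ$ and $\odot$. Intervals $[p,q]$ consist of integers, and a $w$-interval has $w$ elements. The diameter of a finite set or multiset of integers is its maximum minus its minimum. The indicator sequence of a set $A$ is $\mathbf 1_A$, and $e_t$ is a unit vector. A property is *generic* if it holds outside a proper algebraic subset, and hence almost everywhere.

## II. Blind System Identification from a Lag Window

Consider the real system
$$\mathbf y(n)=\sum_{r=1}^R\sum_{l=0}^L\mathbf p_r^{(l)}s_r(n-l)+\mathbf v(n),\qquad \mathbf p_r^{(l)}\in\mathbb R^M .$$
The inputs are mutually independent i.i.d. sequences with fourth-order cumulants $\gamma_r\neq0$. The noise $\mathbf v$ is Gaussian and independent of the inputs. Put $N=M(L+1)$. Stack $\mathbf p_r^{(0)},\dots,\mathbf p_r^{(L)}$ into $\mathbf p_r\in\mathbb R^N$, and let $\mathbf P=[\mathbf p_1\cdots\mathbf p_R]$.

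The fourth-order cumulant tensor of the stacked outputs $\mathbf y(n),\dots,\mathbf y(n+K)$ is
$$\mathcal T_K=\sum_{r=1}^R\gamma_r\sum_{l=-K}^{L}\mathbf h_r^{(l)}\circ\mathbf h_r^{(l)}\circ\mathbf h_r^{(l)}\circ\mathbf h_r^{(l)}. \tag{1}$$
Here $\mathbf h_r^{(l)}$ stacks $\mathbf p_r^{(l)},\dots,\mathbf p_r^{(l+K)}$, and taps outside $[0,L]$ are zero. These vectors form a banded block-Hankel factor matrix $\mathbf H_K$. For $K=L$, (1) carries the same information as the tensor of [1] for real data.

Two systems are *equivalent* if they differ by a permutation of the inputs and by rescalings $(\gamma_r,\mathbf p_r)\mapsto(\lambda_r^{-4}\gamma_r,\lambda_r\mathbf p_r)$. A system is *$K$-identifiable* if it is equivalent to every system with at most $R$ inputs and order at most $L$ that has the same $\mathcal T_K$.

**Theorem II.1.** *Fix nonzero real $\gamma_1,\dots,\gamma_R$ and put $\kappa=(6R(L+1))^{1/3}$.*

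*(a) If $M(K+1)\le\kappa-1$, then for generic $\mathbf P$ the system is not $K$-identifiable.*

*(b) There is a constant $L_0(R)$, independent of $M$, such that if $L\ge L_0(R)$ and $MK\ge\kappa+18$, then for generic $\mathbf P$ the system is $K$-identifiable.*

For $L\ge L_0(R)$, the smallest lag $K^*$ that gives generic identifiability thus satisfies
$$\frac{\kappa-1}{M}-1<K^*<\frac{\kappa+18}{M}+1 .$$

This threshold lies beyond two standard routes to uniqueness. Fix $M$ and $R$, take $K=K^*$, and let $n=M(K+1)$ be the size of $\mathcal T_K$. As $L\to\infty$, (1) has $(1+o(1))n^3/6$ rank-1 terms.

- The matrix $\mathbf H_K\odot\mathbf H_K$ has at most $n(n+1)/2$ distinct rows. An argument that requires it to have full column rank, as in [1], needs $n$ of order at least $\sqrt{RL}$.
- Every real symmetric fourth-order tensor of size $n\ge6$ has rank at most $2\lceil\binom{n+3}{4}/n\rceil=(1+o(1))n^3/12$ [16], [17]. Hence (1) is not even a minimal polyadic decomposition. Its uniqueness depends on the block-Hankel structure.

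## III. Lower Bound on the Lag

**Proposition III.1.** *If*
$$RM(L+1)>D_K:=\binom{M(K+1)+3}{4}-\binom{MK+3}{4},$$
*then for generic $\mathbf P$ a continuum of inequivalent systems has the same $\mathcal T_K$.*

*Proof.* An entry of $\mathcal T_K$ is indexed by a multiset of four elements of $[0,M(K+1)-1]$. It is unchanged when all four are shifted by $M$. The $D_K$ entries whose smallest index is below $M$ therefore determine $\mathcal T_K$.

With the $\gamma_r$ fixed, the map $\mathbf P\mapsto\mathcal T_K$ has locally constant rank at most $D_K$ near a generic point. Its fiber there has positive dimension. Only finitely many points of that fiber are equivalent to any given one. □

With $n=M(K+1)$ we have $D_K\le M\binom{n+2}{3}<M(n+1)^3/6$. This proves Theorem II.1(a).

Genericity cannot be dropped from part (b). For $M=R=1$, the filters $(1,0,\dots,0,2)$ and $(2,0,\dots,0,1)$ have the same $\mathcal T_K$ for every $K<L$.

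## IV. Local Identifiability

### A. Reduction to one scalar sequence

From now on we work over $\mathbb C$, without conjugation. Fix an integer $k\ge1$. Choose $N$-intervals $\Omega_1,\dots,\Omega_R$, called *blocks*, that start at multiples of $M$ and have mutual distances greater than $k$. Let $\Omega$ be their union. We represent the system by the sequence $g\in\mathbb C^\Omega$ that equals $\gamma_r^{1/4}\mathbf p_r$ on $\Omega_r$, extended by zero outside $\Omega$.

For each multiset $m=\{m_1,\dots,m_4\}$ of diameter at most $k$, taken modulo translation by $M\mathbb Z$, put
$$F_k(g)_m=\sum_{n\in M\mathbb Z}g_{m_1+n}\,g_{m_2+n}\,g_{m_3+n}\,g_{m_4+n}.$$
This defines a map $F=F_k$ into a space $W$ of dimension $M\binom{k+3}{3}$. If $k\le MK$, every coordinate of $F(g)$ is an entry of $\mathcal T_K$.

Write $g^{(r)}$ for the restriction of $g$ to $\Omega_r$. Then $F(g)=\sum_rF(g^{(r)})$, so the placement of the blocks is immaterial. Define
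$$J_t=\frac{\partial F}{\partial g_t},\qquad J_{st}=\frac{\partial^2F}{\partial g_s\partial g_t},\qquad S(g)=\operatorname{span}\{J_t(g):t\in\Omega\}.$$
The vector $J_t$ depends only on the entries in $[t-k,t+k]$, so its formula makes sense for any sequence. We have $J_{st}=0$ for $|s-t|>k$, and Euler's identity gives
$$\sum_t g_tJ_{st}=3J_s. \tag{2}$$

Let $\tau$ be the permutation of the coordinates of $W$ induced by translating multisets by one. It satisfies $\tau^M=\mathrm{id}$. Adding the coordinates in each orbit of $\tau$ turns $F$ into the corresponding map for $M=1$. We call this operation *merging*.

### B. Consecutive columns of the Jacobian

**Lemma IV.1.** *Let $U\subset W$ be a $\tau$-invariant subspace and let $I$ be an interval with $\dim U+|I|\le\dim W$. For a generic sequence $x$, the vectors $J_t(x)$, $t\in I$, are linearly independent modulo $U$.*

*Proof.* Work over the field generated by independent indeterminates $x_t$, $t\in\mathbb Z$. The substitution $x_t\mapsto x_{t+1}$, followed by $\tau$, is a semilinear bijection. It preserves the span of $U$ and sends $J_t$ to $J_{t+1}$.

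Let $i=\min I$. Suppose that for some $j\in I$ the vector $J_j$ lies in
$$Y=U+\operatorname{span}\{J_i,\dots,J_{j-1}\}.$$
Shifting this relation repeatedly shows, by induction, that $J_t\in Y$ for every $t\ge i$.

Since $\dim Y<\dim W$, some nonzero functional $\varphi$ vanishes on $Y$. Its coefficients can be chosen to involve only the $x_u$ with $u\le j+k$. For $t>j+2k$, the vector $J_t$ involves none of these variables. Hence $\varphi$ annihilates the coefficient of each monomial in $J_t$.

The coefficient of $x_ax_bx_c$ in $J_t$ is a positive multiple of the unit vector indexed by $\{t,a,b,c\}$, whenever this multiset has diameter at most $k$. Every coordinate of $W$ occurs in this way for some $t>j+2k$. Thus $\varphi=0$, a contradiction. □

The lemma does not cover columns near the ends of a block, which share variables with the other columns. We separate the two groups by degenerating to a sparse sequence.

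**Lemma IV.2.** *Let $A\subset\Omega$ and $E=\{t:[t-k,t+k]\subset\Omega\setminus A\}$. Consider a family of partial derivatives of $F$ whose values at $\mathbf 1_A$ are linearly independent and lie in a $\tau$-invariant subspace $U$ with $\dim U+RN\le\dim W$. For generic $g\in\mathbb C^\Omega$, this family together with the $J_t$, $t\in E$, is linearly independent.*

*Proof.* Each $J_t$ with $t\in E$ involves only entries inside one block. Move the blocks by multiples of $M$ until they are adjacent. These vectors then belong to a set of $RN$ consecutive columns. By Lemma IV.1, there is $x\in\mathbb C^\Omega$ for which they are independent modulo $U$.

Return to the original placement and take $g=\mathbf 1_A+\varepsilon x$. For $t\in E$ we have $\varepsilon^{-3}J_t(g)=J_t(x)$, while the given family tends to its value at $\mathbf 1_A$. All these vectors are therefore independent for small $\varepsilon\ne0$. □

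This already gives an explicit result.

**Proposition IV.3.** *Let $M\ge2R$, $K\ge1$ and $L>2K$. If*
$$R(L+1)+2MK+1\le\binom{MK+3}{3},$$
*then for generic $\mathbf P$ the tensor $\mathcal T_K$ determines the system up to finitely many equivalence classes.*

*Proof.* Take $k=MK$. Let $A$ contain the $r$th position from each end of $\Omega_r$, for every $r$. These $2R$ positions have distinct residues modulo $M$.

Each $t\in\Omega\setminus E$ is within distance $k$ of exactly one $a\in A$. The vector $J_t(\mathbf 1_A)$ is then a nonzero multiple of the unit vector indexed by $\{a,a,a,t\}$. These unit vectors are distinct. They lie in the $\tau$-invariant space of dimension $M(2k+1)$ spanned by all coordinates with a triple index. By Lemma IV.2, the Jacobian of $F$ is generically injective, so its generic fibers are finite. □

Table I combines Propositions III.1 and IV.3.

*Table I: For $M=8$ and $R=4$, filter lengths for which $K$ is exactly the smallest lag that generically leaves finitely many solutions.*

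| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $L+1$ | 111–234 | 428–719 | 1088–1620 | 2221–3065 |

### C. Second derivatives at a sparse sequence

To treat every $M$ and to obtain global uniqueness, we need second derivatives. Call $k$ *admissible* if
$$k\ge k_0(R),\qquad k^2\le L+1,\qquad R(L+1)+9k^2\le\binom{k+3}{3}. \tag{3}$$
The constant $k_0(R)$ is chosen large enough for the finitely many estimates below, none of which depends on $M$. In the rest of Section IV, $k$ is admissible.

Let $\Sigma\subset\Omega$ be a union of at most two intervals with $|\Sigma|\le4k$. A *$\Sigma$-pair* is an unordered pair $s,t\in\Omega$ with $|s-t|\le k$ and at least one element in $\Sigma$. The case $s=t$ is allowed. Let $Z$ consist of the positions of $\Omega$ within distance $k$ of $\Sigma$ or of an end of a block. Put $w=\lfloor k/(50(R+2))\rfloor$.

We choose a set $A\subset Z$, whose elements we call *spikes*, with three properties:

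1. Every $w$-interval in $Z$ contains at least six spikes.
2. Two sums of three spikes are equal only if they have the same terms, counted with multiplicity.
3. $|A|=O(R^2)$.

To construct it, cut each maximal interval of $Z$ into consecutive $\lfloor w/2\rfloor$-intervals, ignoring a remainder. There are $O(R^2)$ pieces, and every $w$-interval in $Z$ contains one. Choose six points from each piece, one at a time. When $j\ge1$ points have been chosen, property 2 excludes at most $3j^5$ values for the next. The choice is therefore possible for large $k$.

Let $\Delta$ be the set of differences of distinct spikes. Property 2 has two consequences.

- **(S1)** Each element of $\Delta$ has a unique representation. Equivalently, no nonzero translation maps two distinct spikes into $A$.
- **(S2)** If $p\notin A$, at most two spikes $a$ satisfy $p-a\in\Delta$.

For (S2), suppose that $p=a+a'-a''=b+b'-b''$. Since $p\notin A$, we have $a''\notin\{a,a'\}$. Property 2 then gives $a''=b''$ and $\{a,a'\}=\{b,b'\}$.

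Finally, let $\Gamma$ be the set of $t\in\Omega\setminus(\Sigma\cup A)$ for which there are three distinct spikes outside $\Sigma$ that, together with $t$, have diameter at most $k$.

**Lemma IV.4.** *At $g=\mathbf 1_A$, the vectors $J_{st}$, one for each $\Sigma$-pair, together with the vectors $J_t$, $t\in\Gamma$, are linearly independent.*

*Proof.* Suppose that $\frac12\sum_{s,t}c(s,t)J_{st}+\sum_t\eta_tJ_t=0$. Here $c$ is symmetric and supported on $\Sigma$-pairs, and $\eta$ is supported on $\Gamma$. After merging, each multiset $m$ of diameter at most $k$ gives
$$\sum_{n\in\mathbb Z}\Big[\sum_{i<j}c(m_i+n,m_j+n)\prod_{u\ne i,j}\mathbf 1_A(m_u+n)+\sum_i\eta_{m_i+n}\prod_{u\ne i}\mathbf 1_A(m_u+n)\Big]=0. \tag{4}$$
Note that every $\Sigma$-pair lies in a $(k+1)$-interval contained in $Z$.

*Step 1: two distinct non-spikes.* Call such a pair $p,q$ *active* if $c(p,q)\ne0$. Given an active pair, let $V\subset\Omega$ be any $w$-interval such that $V\cup\{p,q\}$ has diameter at most $k$. Then $V\subset Z$. By (S2), it contains distinct spikes $a,b$ such that none of $p-a$, $p-b$, $q-a$, $q-b$ belongs to $\Delta$.

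Apply (4) to $\{p,q,a,b\}$. No three of these points translate into $A$. The only pairs that can do so are $\{a,b\}$ and $\{p,q\}$. If $q-p\notin\Delta$, we get $c(p,q)=0$, a contradiction. Hence there is a unique *offset* $\delta$ with $p-\delta,q-\delta\in A$, and
$$c(p,q)+c(a-\delta,b-\delta)=0 .$$
The point $a-\delta$ is not a spike, since otherwise $p-a=(p-\delta)-(a-\delta)$ would lie in $\Delta$. The same holds for $b-\delta$. We have shown:

> $(\ast)$ For an active pair with offset $\delta$ and any $V$ as above, $V-\delta$ contains an active pair with offset $-\delta$.

If any active pair exists, $(\ast)$ gives one that is *short*, meaning $p<q<p+w$. Let $\delta$ be its offset. Fix a direction $\sigma=\pm1$, and suppose that $p$ is at distance at least $4w$ from the end of its block in that direction.

Apply $(\ast)$ with the $w$-interval $V_1$ that starts at $p+3\sigma w$. The resulting active pair lies in $V_1-\delta$, and also in some $w$-interval $V_2\subset\Omega$. Apply $(\ast)$ to this pair and $V_2$. We obtain a short active pair $p'<q'$ in $V_2+\delta$, an interval that meets $V_1$. Thus $p'$ is in the same block as $p$, and
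$$w\le\sigma(p'-p)\le5w .$$

Repeat this move towards the farther end of the block. The active pairs traverse a distance of at least $(N-1)/2-4w$ in steps of at most $k$. Every position traversed is then within distance $2k$ of $\Sigma$. There are at most $12k$ such positions, whereas $N\ge k^2$. Hence no active pair exists.

*Step 2: a spike and a non-spike.* Let $q\notin A$, and let $a,b,b'$ be distinct spikes such that $\{q,a,b,b'\}$ has diameter at most $k$. For $n\ne0$, (S1) allows at most one of the three translated spikes to lie in $A$. Any term of (4) with $n\neq0$ therefore evaluates $c$ at two distinct non-spikes, and vanishes by Step 1. What remains is
$$\eta_q+c(q,a)+c(q,b)+c(q,b')=0 .$$
For $q\in\Gamma$, choose the three spikes outside $\Sigma$. This gives $\eta=0$.

For a $\Sigma$-pair $q,a$, choose four spikes, including $a$, in a common $(k+1)$-interval with $q$. Every three of the four values $c(q,\cdot)$ sum to zero. Hence $c(q,a)=0$.

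*Step 3: two distinct spikes.* Extend the pair to six spikes in a $(k+1)$-interval. For any four of them, (4) and (S1) say that $c$ sums to zero over their six pairs. Index each four-element set by its complement. The matrix of these 15 equations is then the adjacency matrix of the Kneser graph $K(6,2)$, whose eigenvalues are $6$, $-3$ and $1$. So $c$ vanishes on all 15 pairs.

*Step 4: the diagonal.* For $p\in\Sigma$, choose distinct spikes $a,b\ne p$ in a common $(k+1)$-interval with $p$. All off-diagonal values of $c$ are now zero, so (4) for $\{p,p,a,b\}$ reduces to $c(p,p)=0$. □

### D. Generic rank results

**Proposition IV.5.** *For generic $g\in\mathbb C^\Omega$ and every $\Sigma$ as above, consider the vectors $J_{st}$ indexed by the $\Sigma$-pairs with $s\ne t$.*

*(i) Together with the $J_s$, $s\in\Sigma$, they are linearly independent.*

*(ii) Together with all $J_s$, $s\in\Omega$, their space of linear relations has dimension at most $k/10$.*

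*Proof.* There are finitely many $\Sigma$, so we may fix one. If $g$ has no zero entry on $\Omega$, then by (2) replacing $J_s$ by $J_{ss}$ for all $s\in\Sigma$ is an invertible change of either family. Part (i) now follows from Lemma IV.4.

The family in Lemma IV.4 has at most $4k(2k+1)+O(Rk)\le9k^2$ members. Their values at $\mathbf 1_A$ lie in a $\tau$-invariant space of dimension at most $9Mk^2$. By (3) and Lemma IV.2, the family stays generically independent when the $J_t$, $t\in E$, are added. It remains to show that at most $k/10$ positions of $\Omega$ lie outside $\Sigma\cup\Gamma\cup E$.

The set $\Omega\setminus\Sigma$ has at most $R+2$ maximal intervals $C$. Each $C\cap Z$ is the union of an initial and a final segment of $C$, both of size at least $\min(k,|C|)$. Suppose that $|C|\ge w$. A non-spike of $C$ within distance $k-w$ of $C\cap Z$ belongs to $\Gamma$. A position of $C$ at distance greater than $k$ from $C\cap Z$ belongs to $E$.

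Each $C$ thus contains at most $2w$ omitted non-spikes, and this is trivially true when $|C|<w$. The total number omitted is at most $2w(R+2)+|A|\le k/10$. □

For $a,b\in\mathbb C^\Omega$, put $B(a,b)=\sum_{s,t}a_sb_tJ_{st}(g)$. Let $\rho(a)$ be the rank of $b\mapsto B(a,b)$ modulo $S(g)$. Write $a_s=\alpha_sg_s$ and $b_s=\beta_sg_s$. Identity (2) yields
$$B(a,b)=3\sum_s\alpha_s\beta_sg_sJ_s-\sum_{s<t}(\alpha_s-\alpha_t)(\beta_s-\beta_t)\,g_sg_tJ_{st}. \tag{5}$$
We say that $a$ has a *jump* at $q$ if $q,q+1\in\Omega$ and $\alpha_q\ne\alpha_{q+1}$. Put $\Sigma_q=[q-k+1,q+k]\cap\Omega$. This interval has between $k+1$ and $2k$ elements.

**Lemma IV.6.** *Let $g$ be generic. Let $a$ have jumps at $q$ and $q'$, possibly equal, and put $\Sigma=\Sigma_q\cup\Sigma_{q'}$.*

*(i) $\rho(a)\ge|\Sigma|-2-k/10$.*

*(ii) If $\Sigma_q$ meets $\Sigma_{q'}$, then $b\mapsto B(a,b)$ has rank at least $|\Sigma|-1$ modulo $\operatorname{span}\{J_s:s\in\Sigma\}$.*

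*Proof.* Restrict $\beta$ to be supported on $\Sigma$, and consider the linear map
$$\beta\mapsto\big((\alpha_s-\alpha_t)(\beta_s-\beta_t)\big)_{0<t-s\le k}.$$
Its values are supported on $\Sigma$-pairs. If $\beta$ is in its kernel, then $\beta_q=\beta_{q+1}$. Every $s\in\Sigma_q$ is within distance $k$ of both $q$ and $q+1$, and $\alpha_s$ differs from at least one of $\alpha_q,\alpha_{q+1}$. Hence $\beta$ is constant on $\Sigma_q$, and likewise on $\Sigma_{q'}$.

The kernel thus has dimension at most two, and at most one if the intervals meet. Both claims follow from (5) and Proposition IV.5. □

**Proposition IV.7.** *For admissible $k$ and generic $g$, the vectors $F(g^{(1)}),\dots,F(g^{(R)})$ are linearly independent and the Jacobian of $F$ is injective.*

*Proof.* On one block, the coordinates of $F$ are nonzero polynomials with disjoint sets of monomials. The values of $F$ on one block therefore span $W$. Since $\dim W\ge R$, the first claim follows.

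Suppose that the second claim fails. On some open set there is then a nowhere zero holomorphic vector $a(g)$ with $\sum_sa_sJ_s=0$. Differentiating gives $B(a,b)\in S(g)$ for every $b$, so $\rho(a)=0$. By Lemma IV.6(i), $a$ has no jump. Thus $a=\sum_r\lambda_rg^{(r)}$, and Euler's identity gives $\sum_r\lambda_rF(g^{(r)})=0$. This forces $a=0$, a contradiction. □

## V. Global Identifiability

We will show that a second solution must share a Jacobian column with the true one, up to a scalar. The next lemma turns a shared column into a shared piece of the filter.

**Lemma V.1.** *Let $g$ be generic and $[p-k,p+k]\subset\Omega$. Let $g'$ be any sequence with $g'_t\neq0$. If $J_t(g')$ is a multiple of $J_p(g)$, then $t\equiv p\pmod M$, and there is $\lambda\ne0$ with $g'_{t+i}=\lambda g_{p+i}$ for $|i|\le k$.*

*Proof.* The coordinate $\{t,t,t,t\}$ of $J_t(g')$ equals $4(g'_t)^3$. The same coordinate of $J_p(g)$ vanishes unless $t\equiv p\pmod M$. This proves the congruence and shows that $J_t(g')/(g'_t)^3=J_p(g)/g_p^3$.

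Fix $1\le i\le k$, and put $x=g_{p+i}/g_p$ and $y=g_{p-i}/g_p$. After merging, the coordinates $\{0,0,0,i\}$, $\{0,i,i,i\}$ and $\{0,0,i,i\}$ of $J_p(g)/g_p^3$ give
$$\xi_1=3x+y^3,\qquad \xi_2=3y+x^3,\qquad \xi_3=x^2+y^2 .$$
It suffices to show that these three values determine a generic $(x,y)$. We have
$$\xi_1\pm\xi_2=(x\pm y)(3\pm\xi_3-xy). \tag{6}$$
Hence $z=xy$ is a common root of the two cubics
$$(\xi_3\pm2z)(3\pm\xi_3-z)^2-(\xi_1\pm\xi_2)^2 .$$
At $(x,y)=(\sqrt3,0)$ these are $z(2z^2-21z+36)$ and $z^2(3-2z)$, with greatest common divisor $z$. Their leading coefficients are constant, so the degree of their greatest common divisor is the corank of their Sylvester matrix. It is therefore at most one generically. This determines $xy$, and (6) then determines $x+y$ and $x-y$. □

**Proposition V.2.** *Let $k$ and $k-1$ be admissible. For generic $g\in\mathbb C^\Omega$, every $g'\in\mathbb C^\Omega$ with $F_k(g')=F_k(g)$ is obtained by permuting the blocks of $g$ and multiplying them by fourth roots of unity.*

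*Proof.* Suppose not. The pairs $(g,g')$ with $F(g)=F(g')$ that are not related in this way form a locally closed algebraic set with dominant first projection. By generic smoothness, this projection has a holomorphic section $g\mapsto(g,\psi(g))$ on some open ball. Write $g'=\psi(g)$.

From $F\circ\psi=F$ we get $DF(g')D\psi(g)=DF(g)$. By Proposition IV.7, after shrinking the ball, $D\psi$ is invertible and $S(g')=S(g)$. In particular $\psi$ is open. Shrinking again, we may assume that both $g$ and $g'$ have all the generic properties above, for $k$ and for $k-1$. We may also assume that neither has a zero entry on $\Omega$ or two proportional blocks.

For $t\in\Omega$, put $a=D\psi(g)^{-1}e_t$, so that $J_t(g')=\sum_sa_sJ_s(g)$. Differentiating in a direction $b$ gives
$$B(a,b)+\sum_s(\partial_ba_s)J_s(g)\ \in\ Y:=\operatorname{span}\{J_{tv}(g'):v\in\Omega\}. \tag{7}$$
The space $Y$ has dimension at most $2k+1$. By (2) it contains the nonzero vector $J_t(g')\in S(g)$. Hence
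$$\rho(a)\le2k. \tag{8}$$

*Step 1: the jumps are close together.* Fix a block of $g'$. Its positions $t$ with $[t-k,t+k]\subset\Omega$ give $N-2k$ independent vectors $a$. The vectors whose jumps all lie at distance less than $6k$ from a block end form a space of dimension at most $R(12k+1)<N-2k$. We can therefore choose such a $t$ for which $a$ has a jump $q$ at distance at least $6k$ from both ends of the block containing $q$.

Shrink the ball so that each function $a_s$ and each function $\alpha_s-\alpha_{s+1}$ is either identically zero or nowhere zero. For any other jump $q'$,
$$|\Sigma_q\cup\Sigma_{q'}|\ge2k+\min(|q-q'|,k+1).$$
Lemma IV.6(i) and (8) give $|q-q'|\le k/10+2$. Put $Q=[q-\lfloor k/5\rfloor,q+\lfloor k/5\rfloor]$. Throughout the ball, $\alpha$ is constant on each of the $R+1$ maximal intervals of $\Omega\setminus Q$.

*Step 2: $a$ is supported on $Q$.* Suppose that $\alpha$ takes a nonzero value $\mu(g)$ on one of these intervals. That interval contains at least $4k$ positions $u$ at distance greater than $k$ from $Q$. For each of them, (2) gives $B(a,e_u)=3\mu J_u$. Taking $b=e_u$ in (7) yields
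$$4\mu J_u+\sum_s(\partial_u\alpha_s)g_sJ_s\in Y .$$
The sequence $\partial_u\alpha$ is also constant on each maximal interval of $\Omega\setminus Q$. The sum therefore lies in a space of dimension at most $|Q|+R+1$ that does not depend on $u$. We obtain $4k$ independent vectors $J_u$ in a space of dimension at most $2k+|Q|+R+2<4k$, which is impossible.

*Step 3: $a$ has one nonzero entry.* Let $p\le p'$ be the first and last positions in its support. Then $p-1$ and $p'$ are jumps. The intervals $\Sigma_{p-1}$ and $\Sigma_{p'}$ meet, and their union is $\Sigma=[p-k,p'+k]$.

By Lemma IV.6(ii), $B(a,\cdot)$ has rank at least $2k+p'-p$ modulo $\operatorname{span}\{J_s:s\in\Sigma\}$. This span contains both the sum in (7) and the nonzero vector $J_t(g')\in Y$. So the same rank is at most $2k$, and $p=p'$.

Lemma V.1 now gives $d=p-t\in M\mathbb Z$ and $\lambda\ne0$ such that
$$g'_v=\lambda g_{v+d} \tag{9}$$
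for $|v-t|\le k$.

*Step 4: the match extends to the whole block.* Suppose that (9) holds on $[t-k,v-1]$, where $v>t+k$ and $v-1$ is in the block of $t$. Put $u=v-k$. Both $u$ and $u+d$ belong to $\Omega$, since $\lambda g_{u+d}=g'_u\ne0$. Therefore
$$J_u(g')-\lambda^3J_{u+d}(g)\in S(g).$$
The entry at position $v$ enters $J_u$ only in coordinates of diameter exactly $k$. The displayed vector thus vanishes in all coordinates of smaller diameter. Since the Jacobian of $F_{k-1}$ is injective, it is zero. Its coordinate $\{u,u+1,u+2,v\}$ equals $(g'_v-\lambda g_{v+d})g'_{u+1}g'_{u+2}$, so (9) holds at $v$.

The same argument works to the left. Hence (9) holds on the block of $t$ and at the two adjacent positions, where $g'$ is zero. It follows that this block of $g'$ is a multiple of a block of $g$.

Do this for each of the $R$ blocks, shrinking the ball each time. No two blocks of $g'$ are proportional, so there is a permutation $\pi$ such that block $r$ of $g'$ is $\lambda_r$ times block $\pi(r)$ of $g$. Then
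$$\sum_r(\lambda_r^4-1)F(g^{(\pi(r))})=0 ,$$
and Proposition IV.7 gives $\lambda_r^4=1$ for all $r$. This contradicts the choice of $\psi$. □

*Proof of Theorem II.1(b).* Take $k=\lceil\kappa\rceil+18$, so that $k\le MK$. For $j\ge286$,
$$\binom{j+3}{3}-9j^2\ge\frac{(j-17)^3}{6}.$$
Since $\kappa^3/6=R(L+1)$, both $k$ and $k-1$ satisfy (3) once $L\ge L_0(R)$.

Fix the roots $\gamma_r^{1/4}$. The map $\mathbf P\mapsto g$ is an invertible diagonal map over $\mathbb C$. The exceptional set of Proposition V.2 therefore pulls back into a proper algebraic subset of the real matrices $\mathbf P$.

Represent a competing system by $g'$, adding zero taps and zero blocks if needed. If it has the same $\mathcal T_K$, then $F_k(g')=F_k(g)$. By Proposition V.2, the two systems are equivalent. □

## VI. Conclusions

For generic real FIR systems whose order is large in terms of the number of inputs, lags up to $(6R(L+1))^{1/3}/M+O(1)$ are necessary and sufficient for uniqueness of the block-Hankel cumulant decomposition. For fixed $M$ and $R$, the number of distinct cumulants in this window is asymptotically equal to the number of unknown coefficients.

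The constant $L_0(R)$ produced by the proof is very large and has not been optimized. Complex circular cumulants are not covered. It remains open whether the decomposition can be computed efficiently and stably at the shortest window.
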